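\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\mainmatter
\title{The topology of closed mixed-integer convex representable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Topology of closed mixed-integer convex representable sets}
\institute{}
\maketitle

\begin{abstract}
We ask what the number $d$ of integer variables in a mixed-integer convex formulation of a closed set implies about its topology. We assume neither rationality nor bounds on the variables. We prove that a small neighborhood of any point of the set can be shrunk by a homothety into a union of $2^d$ of its convex subsets. This gives the exact number of integer variables needed by every closed cone, and binary variables attain it. We then prove a topological midpoint lemma: homology vanishes in degrees $2^d-1$ and above. The bound is sharp, and up to an additive constant in $d$ it is the only restriction on finitely generated homology groups of connected sets. Finally, we consider the $n\times n$ matrices of rank at most one, which have no formulation in their usual coordinates. Among all continuous encodings by closed sets in which the zero matrix has a single code, the least number of integer variables is $\Theta(\sqrt n)$.
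\end{abstract}

\section{Introduction}

Jeroslow and Lowe~\cite{JL} determined which sets can be modeled by rational linear inequalities and integer variables. Lubin, Zadik and Vielma~\cite{LZV} raised the same question for mixed-integer convex programming (MICP). They showed that binary variables model finite unions of projections of closed convex sets. For general integer variables they found an obstruction, the midpoint lemma, and used it to rule out the matrices of rank at most one. Later work treated the number of integer variables~\cite{LVZ} and the shapes of the convex pieces~\cite{ZLV}. Most recently, Xu, Wei and Yu~\cite{XWY} proved that a compact set or a closed cone is MICP representable exactly when it is a finite union of closed convex sets.

These results leave two basic matters open. The first is how much more a general integer variable can do than a binary one. The decomposition in~\cite{XWY} does not bound the number of pieces in terms of the number of integer variables, and the set $\set{1,\ldots,N}$ shows that in general no such bound exists. The second is whether an obstruction belongs to a set or only to the coordinates in which it is written. Modelers often change variables, as in geometric programming, and midpoints do not survive such a change. The matrices of rank at most one, for example, form a cone over a compact smooth manifold, so they are homeomorphic to a finite union of polyhedral cones. An obstruction that survives every continuous change of variables must be topological. In this work we study both matters for closed sets. We know of no earlier treatment of the topology of MICP representable sets.

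In Section~\ref{sec:local} we show that \emph{locally}, $d$ general integer variables produce the same homotopy types as $d$ binary variables. The same argument shows that a closed cone which is a union of $\gamma$ convex sets, and no fewer, needs exactly $\lceil\log_2\gamma\rceil$ integer variables. In Section~\ref{sec:global} we show that \emph{globally} the two kinds of variables are very different. With $7k+8$ integer variables one obtains the homotopy type of every finite $k$-dimensional complex. One restriction from the binary case nevertheless persists: homology vanishes from degree $2^d-1$ on. We also prove a converse, up to an additive constant in $d$. In Section~\ref{sec:rank} we return to the $n\times n$ matrices of rank at most one. Every closed set homeomorphic to them needs $\Omega(\sqrt n)$ integer variables. This bound holds for all continuous encodings by closed sets in which zero has a single code, and in that class it is attained up to a constant factor. Its proof uses a Morse-theoretic lemma, proved in Section~\ref{sec:morse}.

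\section{Preliminaries}

We write $[k]=\set{1,\ldots,k}$, and $Q_\rho(x)$ for the closed ball of radius $\rho$ about $x$. A \emph{cone} is a nonempty set closed under nonnegative scaling; it need not be convex. Homology and cohomology are singular. The following notions, except the last, are from~\cite{LZV,LVZ}.

\begin{definition}
A closed convex set $M\subseteq\R^{n+p+d}$ is an \textbf{MICP formulation} of $S\subseteq\R^n$ with $d$ integer variables if
\[
S=\proj_x\left(M\cap(\R^{n+p}\times\Z^d)\right).
\]
The \textbf{MICP rank} of $S$ is the least such $d$, or $\infty$ if there is none. The formulation is \textbf{binary} if $M\subseteq\R^{n+p}\times[0,1]^d$. It is \textbf{polytopal} if $p=0$ and $M$ is a rational polytope.
\end{definition}

The \emph{nerve} of a finite family of sets is the simplicial complex of its subfamilies with nonempty intersection. We use the nerve theorem~\cite{BKRR,Bjorner} in two cases: for compact convex sets, and for subcomplexes of a finite complex all of whose nonempty intersections are contractible. In both, the union of the family is homotopy equivalent to its nerve.

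\subsection{Finite unions and finite subfamilies}

The first lemma is the usual logarithmic encoding of a disjunction.

\begin{lemma}\label{lem:union}
(a) A union of at most $2^d$ closed convex sets has a binary formulation with $d$ integer variables.

(b) A union of at most $2^e$ sets, each having a polytopal formulation with at most $d$ integer variables, has one with $d+e$ integer variables.
\end{lemma}

A formulation of a compact set may need infinitely many of its integer slices to cover it. The second lemma enlarges the slices so that finitely many suffice. It refines the flatness argument of~\cite{XWY}. What is new, and essential below, is that the pieces remain a convex family indexed by $\Z^d$.

\begin{lemma}\label{lem:finite}
Let $S$ be a closed set of MICP rank at most $d$ and let $Q$ be a closed ball. There are compact convex sets $B_z\subseteq S\cap Q$ for $z\in\Z^d$, possibly empty, such that
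\begin{itemize}
\item[(i)] $\sum_i\lambda_iB_{z_i}\subseteq B_z$ whenever $z,z_i\in\Z^d$ and $z=\sum_i\lambda_iz_i$ is a convex combination with positive rational weights;
\item[(ii)] finitely many of the $B_z$ cover $S\cap Q$.
\end{itemize}
\end{lemma}

Both lemmas are proved in the appendix.

\section{The local structure of MICP representable sets}\label{sec:local}

The midpoint lemma of~\cite{LZV} rests on the fact that two integer vectors congruent modulo 2 have an integer midpoint. We apply this to whole pieces through a common point. The piece at the midpoint then contains a scaled copy of both.

\begin{theorem}\label{thm:local}
Let $S$ be a closed set of MICP rank at most $d$ and let $x_0\in S$. For every sufficiently small $\rho>0$, put $S_\rho=S\cap Q_\rho(x_0)$. There are $t\in(0,1]$ and a union $D$ of at most $2^d$ compact convex sets, each containing $x_0$, such that
\begin{equation}\label{eq:sandwich}
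x_0+t(S_\rho-x_0)\subseteq D\subseteq S_\rho .
\end{equation}
Moreover, the inclusion $D\setminus\set{x_0}\to S_\rho\setminus\set{x_0}$ is a homotopy equivalence.
\end{theorem}

\begin{proof}
Assume $x_0=0$ and apply Lemma~\ref{lem:finite} with $Q=Q_1(0)$. Let $Y$ be the set of integer points of a box so large that the $B_z$ with $z\in Y$ cover $S\cap Q$. Let $F=\set{z\in Y:0\in B_z}$. For small $\rho$ the ball $Q_\rho(0)$ misses every $B_z$ with $z\in Y\setminus F$, so the $B_z$ with $z\in F$ cover $S_\rho$.

For $z,w\in F$ write $z\preceq w$ if $tB_z\subseteq B_w$ for some $t\in(0,1]$. This is a preorder on a finite set. Let $F'$ contain one element of each maximal equivalence class. Suppose that $z,z'\in F'$ are congruent modulo 2, and let $w=(z+z')/2\in Y$. Since $0\in B_z\cap B_{z'}$, property (i) gives
\[
B_w\supseteq\tfrac12B_z+\tfrac12B_{z'}\supseteq\tfrac12B_z\cup\tfrac12B_{z'}.
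\]
Hence $w\in F$, $z\preceq w$ and $z'\preceq w$. By maximality both $z$ and $z'$ are equivalent to $w$, so $z=z'$. Therefore $|F'|\le2^d$.

Let $D=\bigcup_{w\in F'}B_w\cap Q_\rho(0)$. Each $z\in F$ satisfies $tB_z\subseteq B_w$ for some $w\in F'$ and all small $t$. A common $t$ gives~\eqref{eq:sandwich}. Both $D$ and $S_\rho$ are star-shaped about $0$. The maps $x\mapsto sx$ for $s\in[t,1]$ therefore show that $x\mapsto tx$ is a homotopy inverse of the inclusion of the punctured sets.\qed
\end{proof}

By Lemma~\ref{lem:union}, $D$ has a binary formulation with $d$ integer variables. So for each $d$, general and binary formulations of closed sets give exactly the same homotopy types of small punctured neighborhoods. For a cone the homothety has no effect, and we obtain a formula for the MICP rank. Let $\gamma(S)$ be the least number of convex sets whose union is $S$, or $\infty$ if no finite number suffices.

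\begin{corollary}\label{cor:cone}
Let $S\subseteq\R^n$ be a closed cone and $K$ a closed convex neighborhood of the origin, possibly $\R^n$. The MICP rank of $S\cap K$ is $\lceil\log_2\gamma(S)\rceil$. When finite, it is attained by a binary formulation.
\end{corollary}

\begin{proof}
If the rank is $d<\infty$, apply Theorem~\ref{thm:local} to $S\cap K$ at the origin. By~\eqref{eq:sandwich}, the convex cones generated by the pieces of $D$ have union $S$, so $\gamma(S)\le2^d$. Conversely, if $S$ is a union of $\gamma$ convex sets, it is also the union of their closures. Intersect these with $K$ and apply Lemma~\ref{lem:union}.\qed
\end{proof}

\section{A topological condition for MICP representability}\label{sec:global}

The nerve of $2^d$ convex sets has no reduced homology in degree $2^d-1$ or above. We prove that this remains true for $d$ general integer variables, although the number of pieces is now unbounded.

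Call a finite set $Y\subseteq\Z^d$ \emph{lattice-convex} if $Y=\conv(Y)\cap\Z^d$. Call it \emph{free} if, in addition, all its points are vertices of $\conv(Y)$. Subsets of free sets are free, so the free subsets of $Y$ form a simplicial complex $E(Y)$. A free set has at most $2^d$ points, because two distinct points congruent modulo 2 have an integer midpoint that is not a vertex. This is Doignon's parity argument~\cite{Doignon}. The next lemma is known for convex geometries in general~\cite{ER}; see~\cite{BHS} for a related complex in integer programming. We include the short proof.

\begin{lemma}\label{lem:free}
If $Y$ is nonempty and lattice-convex, then $E(Y)$ is contractible.
\end{lemma}

\begin{proof}
Let $\sigma\subsetneq Y$ be a free set of vertices of $\conv(Y)$. We show by induction on $|Y\setminus\sigma|$ that its link in $E(Y)$ is contractible. The case $\sigma=\emptyset$ is the lemma. Since $\sigma$ is lattice-convex and differs from $Y$, some vertex $v$ of $\conv(Y)$ is not in $\sigma$. If $Y=\sigma\cup\set v$, then $Y$ is free and the link is the point $v$. Otherwise the link of $\sigma$ in $E(Y\setminus\set v)$ is contractible by induction. If $\sigma\cup\set v$ is not free, this is the whole link. If it is free, the whole link is obtained by attaching a cone over the link of $\sigma\cup\set v$ in $E(Y)$, which is also contractible by induction.\qed
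\end{proof}

\begin{theorem}\textbf{(The topological midpoint lemma)}\label{thm:vanish}
Let $S$ be a closed set of MICP rank at most $d$, where $d\ge1$. Then $H_k(S)=0$ for all $k\ge2^d-1$, with any coefficients.
\end{theorem}

\begin{proof}
Cycles have compact support, so it suffices to treat $S\cap Q$ for a closed ball $Q$. Take the sets of Lemma~\ref{lem:finite}, and let $Y$ be the integer points of a box such that the $B_z$ with $z\in Y$ cover $S\cap Q$. By property (i), each set $F(x)=\set{z\in Y:x\in B_z}$ is lattice-convex.

The nerve $N$ of this cover is the union of the full simplices on the finitely many sets $F(x)$. Let $N_0$ be the union of the complexes $E(F(x))$. An intersection of sets $F(x)$ is a lattice-convex set $F$. The corresponding intersections in $N$ and $N_0$ are the simplex on $F$ and $E(F)$. They are both empty or, by Lemma~\ref{lem:free}, both contractible. The nerve theorem now gives $S\cap Q\simeq N\simeq N_0$.

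The complex $E(Y)$ is contractible and has dimension at most $2^d-1$. Hence it has no nonzero simplicial $k$-cycle for $k\ge2^d-1$, and neither does its subcomplex $N_0$.\qed
\end{proof}

The degree is sharp. The boundary of a simplex with $2^d$ facets has MICP rank at most $d$ and is a sphere of dimension $2^d-2$. Closedness is also necessary.

\begin{example}
The vectors $x\in\R^n$ that have a first nonzero coordinate, and for which it is positive, form the projection of the closed convex set
\[
y_0=0,\quad y_n=1,\quad t\ge0,\quad x_i+y_{i-1}\ge0,\quad y_i^2\le t(x_i+y_{i-1})\quad\forall i\in[n].
\]
These vectors and their negatives make up $\R^n\setminus\set0$. By~\cite[Proposition~1]{LZV}, this set has a formulation with one binary variable, yet it has homology in degree $n-1$.
\end{example}

We now turn to the converse. For fixed $d$, binary formulations of closed sets give only finitely many homotopy types, since the nerve has at most $2^d$ vertices. General integer variables give far more.

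\begin{theorem}\label{thm:universal}
Every nonempty finite simplicial complex of dimension $k$ is homotopy equivalent to a set that has a polytopal formulation with at most $7k+8$ integer variables.
\end{theorem}

In particular, every finitely presented group is the fundamental group of a compact set of MICP rank at most 22. The proof uses the following lemma, which is proved in the appendix. It also places pieces at the integer points of a parabola, a device used in~\cite{ZLV} to obtain infinitely many recession cones.

\begin{lemma}\label{lem:color}
Every nonempty finite simplicial complex of dimension $k$ is homotopy equivalent to a finite complex whose vertices can be colored with $2^{7k+5}$ colors so that the vertices of each closed vertex star have distinct colors.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:universal}]
Let $K$ be the complex of Lemma~\ref{lem:color}, with vertex set $[V]$ and colors $b_v\in\set{0,1}^{7k+5}$. Let $\Delta$ be the standard simplex with one coordinate $x_\sigma$ for each nonempty face $\sigma$ of $K$. Define
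\[
\mu_v(x)=\sum\nolimits_{\sigma\ni v}x_\sigma,\qquad A_v=\set{x\in\Delta:\mu_v(x)=1},\qquad z_v=(b_v,v,v^2).
\]
The $A_v$ are faces of $\Delta$ with nerve $K$, so $A=\bigcup_vA_v$ is homotopy equivalent to $K$. Let $S_0\supseteq A$ be the set with formulation $M=\conv\bigcup_v(A_v\times\set{z_v})$. We claim that
\[
S_0\subseteq A\cup B,\qquad\text{where } B=\set{x\in\Delta:\mu_v(x)\le1-V^{-2}\ \ \forall v\in[V]}.
\]
Let $(x,z)=\sum_v\alpha_v(x^v,z_v)$ be a convex combination with $x^v\in A_v$ and $z$ integer. If $z=z_v$ for some $v$, strict convexity of the parabola gives $\alpha_v=1$, so $x\in A$. Otherwise $1\le\|z-z_v\|_\infty\le(1-\alpha_v)V^2$ for every $v$. The first block of $z$ is a vertex of the unit cube, so all $v$ with $\alpha_v>0$ have the same color. For any vertex $u$, at most one of them lies in the closed star of $u$, and the others have $\mu_u(x^v)=0$. Thus $\mu_u(x)\le\max_v\alpha_v\le1-V^{-2}$, which proves the claim.

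Choose a rational point $a\in A$ and let $B'=\conv(B\cup\set a)$. Then $B'\cap A=\set a$. So $S_0\cup B'=A\cup B'$ is obtained by attaching a polytope to $A$ at one point, and is homotopy equivalent to $K$. By Lemma~\ref{lem:union} it has a polytopal formulation with $(7k+7)+1$ integer variables.\qed
\end{proof}

If only the homology groups are prescribed, the lower bound from Theorem~\ref{thm:vanish} is correct up to an additive constant.

\begin{theorem}\label{thm:homology}
Let $G_1,\ldots,G_k$ be finitely generated abelian groups with $G_k\ne0$. Let $d$ be the least MICP rank of a closed connected set $S$ with $H_j(S;\Z)\cong G_j$ for $j\in[k]$ and $H_j(S;\Z)=0$ for $j>k$. Then
\[
\log_2(k+2)\le d\le\log_2(k+2)+24.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:vanish}. For the upper bound, note that each $G_j$ is the first homology group of a finite connected complex of dimension at most 2 with $H_2=0$. Such a complex is a wedge of circles and of circles with a disc attached by a map of nonzero degree. By Theorem~\ref{thm:universal} it is homotopy equivalent to a set $T_j$ having a polytopal formulation with at most 22 integer variables. Fix a rational point $t_j\in T_j$.

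Let $\Delta_j$ be the standard simplex in $\R^j$, with coordinates $\lambda_1,\ldots,\lambda_j$. Place the sets $X_j=T_j\times\Delta_j$, for $j\in[k]$, in complementary coordinate subspaces of one Euclidean space. Define the rational polytopes
\begin{align*}
D_0&=\conv\Big(\set0\cup\bigcup\nolimits_{j}\set{t_j}\times\Delta_j\Big),\\
D_i&=\conv\Big(\set0\cup\bigcup\nolimits_{j\ge i}T_j\times\set{\lambda\in\Delta_j:\lambda_i=0}\Big)\qquad\forall i\in[k].
\end{align*}
Let $D=\bigcup_iD_i$ and $S=D\cup\bigcup_jX_j$. By Lemma~\ref{lem:union}, $S$ has MICP rank at most $22+\lceil\log_2(2k+1)\rceil\le\log_2(k+2)+24$.

The sum of the $\lambda$-coordinates in the $j$-th subspace equals 1 on $X_j$, and equals 0 at the origin and on the other $X_l$. Hence the $X_j$ are disjoint and
\[
D\cap X_j=(\set{t_j}\times\Delta_j)\cup(T_j\times\partial\Delta_j),
\]
where $\partial\Delta_1=\emptyset$. The quotient $X_j/(D\cap X_j)$ is therefore the $(j-1)$-fold reduced suspension of $T_j$. Its only reduced homology is $G_j$, in degree $j$. Since $D$ is a star-shaped subpolyhedron, $S$ is homotopy equivalent to $S/D$, which is the wedge of these suspensions.\qed
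\end{proof}

\section{MICP encodings of matrices of rank at most one}\label{sec:rank}

Fix $2\le m\le n$ and let $\mathcal R$ be the set of real $m\times n$ matrices of rank at most one. It has no MICP formulation~\cite{LZV}. We now allow the modeler to choose new variables.

\begin{definition}
An \textbf{encoding} of $\mathcal R$ is a closed subset $S$ of a Euclidean space, together with continuous maps $\iota:\mathcal R\to S$ and $\pi:S\to\mathcal R$, such that $\pi\circ\iota$ is the identity and $\pi^{-1}(0)=\set{\iota(0)}$.
\end{definition}

Minimizing $f$ over $\mathcal R$ is then equivalent to minimizing $f\circ\pi$ over $S$. Every closed set homeomorphic to $\mathcal R$ is an encoding. Without the last condition the notion would be trivial, because $\mathcal R$ is a retract of $\R^{m\times n}$.

\begin{theorem}\label{thm:rank}
The least MICP rank $d$ of an encoding of $\mathcal R$ satisfies
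\[
\sqrt{(m-1)/15}-3\le d\le10\sqrt m+\log_2n.
\]
The upper bound holds with a binary formulation. In particular, $d=\Theta(\sqrt n)$ for $n\times n$ matrices.
\end{theorem}

A bound on the degrees of homology can only give a logarithmic lower bound here. We use the multiplication in cohomology instead. Recall that classes $w\in H^1(Z;\Z/2)$ correspond to double covers $\tilde Z\to Z$. We write $a\mapsto-a$ for the map exchanging the two sheets. The following lemma is proved in Section~\ref{sec:morse}.

\begin{lemma}\label{lem:morse}
Let $\tilde Z\to Z$ be a double cover of a finite simplicial complex, with class $w$. Let $C_1,\ldots,C_V\subseteq\tilde Z$ be closed sets, where $V\ge2$. Suppose that the sets $\pm C_i$ cover $\tilde Z$ and that, for all $i,j\in[V]$, the set $C_i$ does not meet both $C_j$ and $-C_j$. Then $w^k=0$ for all $k>15(\log_2V)^2$.
\end{lemma}

\begin{proposition}\label{prop:power}
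Let $S$ be a closed set of MICP rank at most $d$ and let $x_0\in S$. For all sufficiently small $\rho$, every class $w\in H^1(S_\rho\setminus\set{x_0};\Z/2)$ satisfies $w^k=0$ for $k>15(d+3)^2$.
\end{proposition}

\begin{proof}
Assume $x_0=0$. By Theorem~\ref{thm:local} we may work on $U=\bigcup_iD_i\setminus\set0$, where the $D_i$ are at most $2^d$ compact convex sets containing $0$. Discard any $D_i$ equal to $\set0$.

We use the following observation about a convex set $C\ne\set0$ containing $0$. If $0\notin\relint C$, then $C\setminus\set0$ is star-shaped about any point of $\relint C$. If $0\in\relint C$, then $C\setminus\set0$ is homotopy equivalent to a sphere of dimension $\dim C-1$.

Split each $D_i$ of dimension 1 or 2 into at most four pieces, using the orthants of a basis of its linear span, and again discard pieces equal to $\set0$. Now every $D_i\setminus\set0$ is simply connected. Hence the double cover of $U$ with class $w$ has a continuous section $s_i$ over it.

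The set $(D_i\cap D_j)\setminus\set0$ is empty or connected unless $D_i\cap D_j$ is a segment with $0$ in its relative interior. Choose a linear function $h$ that is not identically zero on any of these segments. Cut each $D_i\setminus\set0$ into its parts with $h\ge0$ and with $h\le0$, keeping the section $s_i$ on both. We obtain at most $2^{d+3}$ closed subsets covering $U$, each with a section. Any two of these sections agree either everywhere or nowhere on their common domain.

Let $f:Z\to U$ be any map from a finite complex. In the pulled-back double cover, the images of the pulled-back sections satisfy the hypothesis of Lemma~\ref{lem:morse}. We may take $V=2^{d+3}$ by adding empty sets. Thus $f^*(w^k)=0$ for $k>15(d+3)^2$. Every mod 2 homology class of $U$ is carried by such a map, so $w^k=0$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rank}]
\emph{Lower bound.} Let $(S,\iota,\pi)$ be an encoding of MICP rank $d$. Let $U$ be a punctured neighborhood of $\iota(0)$ as in Proposition~\ref{prop:power}. For a unit vector $a\in\R^m$ write $\bar a=(a,0)\in\R^n$. Since $\iota$ is continuous and injective, for small $t>0$ the rule $\pm a\mapsto\iota(ta\bar a^T)$ maps $\RP^{m-1}$ into $U$. In the other direction, $\pi(x)$ has rank exactly one for $x\in U$, and its column space defines a continuous map $U\to\RP^{m-1}$. The composition of the two maps is the identity. So the generator of $H^1(\RP^{m-1};\Z/2)$ pulls back to a class $w$ on $U$ with $w^{m-1}\ne0$. Proposition~\ref{prop:power} gives $m-1\le15(d+3)^2$.

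\emph{Upper bound.} We use centrally symmetric polytopes with few vertices and few facets, following Figiel, Lindenstrauss and Milman~\cite{FLM}. Let $P_0=[-1,1]$. Let $P_{j+1}$ be the convex hull of two copies of $P_j\times P_j$ in complementary coordinate subspaces, so that $P_j\subseteq\R^{4^j}$. The numbers of vertices and facets satisfy $v_{j+1}=2v_j^2$ and $f_{j+1}=4f_j^2$, which gives $v_jf_j=2^{5\cdot2^j-3}$. Take the least $j$ with $4^j\ge m$, and let $P$ be the section of $P_j$ by a coordinate subspace $\R^m$. As $P_j$ is invariant under sign changes of coordinates, $P$ is also a projection of $P_j$. Its numbers $v$ of vertices and $f$ of facets therefore satisfy $vf\le2^{10\sqrt m-3}$.

Let $P'=[-1,1]^n$. Let $\Pi$ be the set of pairs $(G,G')$ of nonempty proper faces of $P$ and $P'$, ordered by inclusion in both entries. The complex $\tilde L$ of chains in $\Pi$ triangulates $\partial P\times\partial P'$, compatibly with negation. The map $(a,b)\mapsto ab^T/\|ab^T\|$ identifies $\tilde L/\pm$ with the set $L$ of rank-one matrices of norm one.

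For a facet $F$ of $P$, a vertex $a$ of $F$ and a facet $F'$ of $P'$, call
\[
W=\set{(G,G')\in\Pi:a\in G\subseteq F,\ G'\subseteq F'}
\]
a \emph{block}. There are at most $2nvf$ blocks, and they have three properties.
\begin{itemize}
\item[(1)] Every chain lies in a block.
\item[(2)] A nonempty intersection of blocks has a largest element, obtained by intersecting their facets.
\item[(3)] No block $W$ meets both a block $W_1$ and its negative $-W_1$. Otherwise the vertex $a$ of $W$ would lie in two opposite facets of $P$.
\end{itemize}
Let $\tilde K$ be the simplicial complex on $\Pi$ whose faces are the subsets of blocks. It contains $\tilde L$ by (1). For a nonempty face $\sigma$, let $\Gamma(\sigma)\subseteq\tilde L$ be the complex of chains in the intersection of all blocks containing $\sigma$. By (2) it is contractible. Moreover $\Gamma(\tau)\subseteq\Gamma(\sigma)$ for $\tau\subseteq\sigma$, we have $\Gamma(-\sigma)=-\Gamma(\sigma)$, and $\sigma\in\Gamma(\sigma)$ when $\sigma$ is a chain. We can therefore extend the identity of $\tilde L$ over $\tilde K$ in order of increasing dimension, one pair of opposite faces at a time, mapping each $\sigma$ into $\Gamma(\sigma)$. The result is a retraction $\tilde K\to\tilde L$ that commutes with negation.

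By (3), no vertex of $\tilde K$ shares a face with both of two opposite vertices. Hence $K=\tilde K/\pm$ is a simplicial complex on $\Pi/\pm$. It is a union of at most $nvf$ simplices, and it retracts onto a copy of $L$. Realize $K$ as a union of faces of a standard simplex, and let $S$ be the cone that it generates. Extend the embedding $L\to K$ and the retraction $K\to L$ by positive homogeneity. This makes $S$ an encoding of $\mathcal R$. By Lemma~\ref{lem:union} it has a binary formulation with $\lceil\log_2(nvf)\rceil\le10\sqrt m+\log_2n$ integer variables.\qed
\end{proof}

\begin{remark}
We leave two questions open. We do not know whether the upper bound is attained by a set homeomorphic to $\mathcal R$. Also, the lower bound uses the apex of the cone. If we ask only that the compact manifold $L$ be a retract of a closed set, then for general integer variables we have only the logarithmic bound from Theorem~\ref{thm:vanish}.
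\end{remark}

\section{Proof of Lemma~\ref{lem:morse}}\label{sec:morse}

We map $Z$ into a superlevel set of a quadratic form, in the spirit of Motzkin and Straus~\cite{MS}. We then show that this superlevel set has the homotopy type of a complex of small dimension.

\begin{proof}[of Lemma~\ref{lem:morse}]
Define a symmetric matrix $A$ by $A_{ij}=1$ if $C_i$ meets $C_j$, $A_{ij}=-1$ if $C_i$ meets $-C_j$, and $A_{ij}=0$ otherwise. The case $i=j$ of the hypothesis says that $C_i\cap-C_i=\emptyset$. Give $\tilde Z$ a metric invariant under negation. Let $\eta>0$ be less than half the distance between any two disjoint sets among the $\pm C_i$, and put
\[
\varphi_i(a)=\max\set{0,\eta-\dist(a,C_i)}-\max\set{0,\eta-\dist(a,-C_i)}.
\]
The map $\varphi:\tilde Z\to\R^V$ is continuous, odd and nowhere zero. By the choice of $\eta$ we have $A_{ij}\varphi_i\varphi_j=|\varphi_i||\varphi_j|$. So the form $q(x)=x^TAx$ satisfies $q(\varphi)=\|\varphi\|_1^2$.

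Let $\theta=1/(2\ln V)$ and $s=1+\theta\in(1,2)$. Let $\delta=1/(1000V)$ and define
\[
u_i(x)=(x_i^2+\delta^2)^{1/2},\qquad g(x)=\sum\nolimits_iu_i(x)^s,\qquad\Sigma=\set{x\in\R^V:g(x)=1}.
\]
The function $g$ is smooth, even, convex and coercive, and $g(0)<1$. Thus $\Sigma$ is a smooth compact hypersurface that meets each ray from the origin once. Since $g(x)\le(\|x\|_1+V\delta)^s$, we have $\|x\|_1\ge0.999$ on $\Sigma$. Scaling $\varphi$ radially gives an odd map $\tilde Z\to\Sigma$ with $q>0.998$ on its image. It induces a map $\psi:Z\to\Sigma/\pm$, and $w$ is the pullback under $\psi$ of the class of the double cover $\Sigma\to\Sigma/\pm$.

Let $\kappa=15(\log_2V)^2$. We claim that at every critical point $x$ of $q|_\Sigma$ with $q(x)\ge0.98$, the Hessian is negative definite on a subspace of codimension at most $\kappa$.

At such a point $2Ax=\mu\nabla g(x)$ for some $\mu$. Taking the inner product with $x$ gives $2q(x)=\mu s\sum_ix_i^2u_i^{s-2}$. The sum lies in $(0,1]$, so $\mu s\ge2q(x)$. The Hessian of $g$ is diagonal, with entries
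\[
su_i^{s-2}+s(s-2)x_i^2u_i^{s-4}\ge s\theta u_i^{s-2}.
\]
Let $J=\diag(u_i^{2-s})$. The Hessian of $q|_\Sigma$ at $x$ is the restriction of $2A-\mu\nabla^2g(x)$ to the tangent space. In the semidefinite order,
\begin{equation}\label{eq:hessian}
2A-\mu\nabla^2g(x)\preceq2J^{-1/2}\big(J^{1/2}AJ^{1/2}-\theta q(x)I\big)J^{-1/2}.
\end{equation}
Since $|A_{ij}|\le1$, the Frobenius norm of $J^{1/2}AJ^{1/2}$ is at most $\sum_iu_i^{2-s}$. By H\"older's inequality and $\sum_iu_i^s=1$,
\[
\sum\nolimits_iu_i^{2-s}\le V^{1-(2-s)/s}\le V^{2\theta}=\mathrm e .
\]
The number of eigenvalues of $J^{1/2}AJ^{1/2}$ that are at least $\theta q(x)$ is therefore at most
\[
\frac{\mathrm e^2}{(0.98\,\theta)^2}=\frac{4\mathrm e^2(\ln2)^2}{0.98^2}(\log_2V)^2<\kappa .
\]
Together with~\eqref{eq:hessian}, this proves the claim.

The even function $q$ descends to the closed manifold $\Sigma/\pm$. Let $q'$ be a Morse function on this manifold that is close to $q$ in the $C^2$ topology. By compactness, the conclusion of the claim holds at all critical points of $q'$ with value at least $0.985$; see~\cite[\S22]{Milnor}. Also $q'>0.99$ on $\psi(Z)$. Choose a regular value $c\in(0.985,0.99)$. All critical points of $-q'$ in $\set{q'\ge c}$ have index at most $\kappa$. This set therefore has the homotopy type of a CW complex of dimension at most $\kappa$~\cite[\S3]{Milnor}. Since $w$ is pulled back from it, $w^k=0$ for $k>\kappa$.\qed
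\end{proof}

\begin{remark}
Apply Lemma~\ref{lem:morse} to lifts of the closed barycentric stars of the vertices of $Z$. It shows that a simplicial complex carrying a class $w$ of degree one with $w^k\ne0$ has at least $2^{\sqrt{k/15}}$ vertices. For triangulations of $\RP^k$, Arnoux and Marin~\cite{AM} proved a quadratic lower bound. Adiprasito, Avvakumov and Karasev~\cite{AAK} constructed triangulations with $\exp(O(\sqrt k\log k))$ vertices, which is the closest precedent for the upper bound in Theorem~\ref{thm:rank}. We also recall, but have not been able to verify, a recent announcement by Frick, Hosseini and coauthors of the lower bound $\exp(\Omega(\sqrt k))$ for such triangulations. We claim no priority for that consequence.
\end{remark}

\section*{Appendix}
\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:union}}

Label the nonempty sets by distinct 0/1 vectors $b_i$, of length $d$ in (a) and length $e$ in (b). A convex combination of the labels is integer only if all its weight is on one label. For (a), take the formulation of a finite union in~\cite[Proposition~1]{LZV}. It has one binary selector $\lambda_i$ for each set, with $\sum_i\lambda_i=1$. Make the selectors continuous and nonnegative, and require $z=\sum_i\lambda_ib_i$ to be integer. For (b), pad the given polytopes $M_i$ with zero coordinates so that each has $d$ integer variables, and take $\conv\bigcup_i(M_i\times\set{b_i})$.\qed

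\subsection{Proof of Lemma~\ref{lem:finite}}

We use Khinchin's flatness theorem in the following form; see~\cite{KL} and~\cite[Lemma~2.2]{XWY}. If a full-dimensional convex subset of $\R^r$, $r\ge1$, contains no integer point, then some nonzero integer linear function is bounded on it.

Let $M$ be a formulation of $S$ with $d$ integer variables. For $z\in\R^d$ let $A_z=\set{x\in Q:(x,y,z)\in M\text{ for some }y}$. Convexity of $M$ and $Q$ gives $\sum_i\lambda_iA_{z_i}\subseteq A_{\sum_i\lambda_iz_i}$ for all convex combinations. For $z\in\Z^d$ define
\[
B_z=\bigcap_{q=1}^\infty\cl\bigcup_{z'\in z+q\Z^d}A_{z'} .
\]
This set is compact, and $A_z\subseteq B_z\subseteq S\cap Q$ because $S$ is closed.

For (i), let $x_i\in B_{z_i}$ and let $N$ be a common denominator of the weights $\lambda_i$. Given $q$, approximate each $x_i$ by a point $x_i'\in A_{z_i'}$ with $z_i'\in z_i+Nq\Z^d$. Then $z'=\sum_i\lambda_iz_i'$ lies in $z+q\Z^d$, and $\sum_i\lambda_ix_i'\in A_{z'}$. Hence $\sum_i\lambda_ix_i\in B_z$. Taking all $z_i$ equal shows that the closed set $B_z$ is convex.

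For (ii), let $\Gamma$ be a coset of a subgroup $\Lambda\subseteq\Z^d$. We show by induction on the rank of $\Lambda$ that finitely many $B_z$ cover $\bigcup_{w\in\Gamma}A_w$. The case $\Gamma=\Z^d$ is (ii), and the case of rank zero is immediate. Let $I=\conv\set{w\in\Gamma:A_w\ne\emptyset}$, which we may assume nonempty.

Suppose that some nonconstant affine function $\Gamma\to\Z$, extended to the affine hull of $\Gamma$, is bounded on $I$. Then the $w\in\Gamma$ with $A_w\ne\emptyset$ lie in finitely many cosets of a subgroup of smaller rank, and induction applies.

Otherwise $I$ is full-dimensional in the affine hull of $\Gamma$, since it is the convex hull of points of $\Gamma$. Fix any $z\in\Gamma$. We show that $A_w\subseteq B_z$ for all $w\in\Gamma$. Let $x\in A_w$, let $q$ be a positive integer and let $0<\varepsilon<1$. By the flatness theorem, applied in the affine lattice $z+q\Lambda$, this lattice contains a point $z'=(1-\varepsilon)w+\varepsilon u$ with $u\in I$. The set $A_u$ is nonempty by convexity; let $x'\in A_u$. Then $(1-\varepsilon)x+\varepsilon x'\in A_{z'}$. Since $Q$ is bounded, these points tend to $x$ as $\varepsilon\to0$. As $q$ was arbitrary, $x\in B_z$.\qed

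\subsection{Proof of Lemma~\ref{lem:color}}

Embed the complex in $\R^r$ with $r=2k+1$. It is a deformation retract of a compact smooth $r$-dimensional manifold $X$ with boundary~\cite{Hirsch}. Give $X$ a Riemannian metric that is a product near the boundary. Then $X$ is locally geodesically convex in its double. For small $\varepsilon$, the open $\varepsilon$-balls in $X$ are therefore strongly convex, and their nonempty intersections are contractible.

Take a maximal set of points of $X$ at mutual distance at least $\varepsilon$. The open $\varepsilon$-balls about these centers cover $X$. By the nerve theorem for open covers~\cite{BKRR}, their nerve $K$ is homotopy equivalent to $X$. Two centers in a common closed vertex star of $K$ are at distance less than $4\varepsilon$.

Let $\omega$ be the volume of the unit ball in $\R^r$. The open $\varepsilon/2$-balls about the centers are disjoint. As $\varepsilon\to0$, each has volume at least $(\frac12-o(1))\,\omega(\varepsilon/2)^r$, uniformly over $X$. A ball of radius $9\varepsilon/2$ has volume at most $(1+o(1))\,\omega(9\varepsilon/2)^r$. So for small $\varepsilon$, at most $3\cdot9^r$ centers lie within distance $4\varepsilon$ of a given center, counting that center itself. Greedy coloring now uses at most $3\cdot9^{2k+1}=27\cdot81^k\le2^{7k+5}$ colors.\qed

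\end{document}
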